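# Tight Approximation Bounds for Inferring Edge Signs from Sentiment and Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether one person approves of another can be inferred both from what they write and from the signed network around them. West et al. (2014) combined the two signals in an optimization problem, TRIANGLE BALANCE, and proved it NP-hard. We determine its best polynomial-time approximation ratio, up to a constant factor, for every choice of triangle costs and positive edge-cost parameters. If each edge lies in at most $\Delta$ triangles and $\mathrm P\ne\mathrm{NP}$, this ratio is either $\Theta(1)$ or $\Theta(\Delta)$, depending only on which triangle types have zero cost. Balance, weak balance, and status all fall in the second class, where ignoring the network is already optimal up to a constant factor. For every cost in this class we also prove hardness within a factor polynomial in the number $n$ of vertices. For status the factor is $n^{1-\varepsilon}$, and the exponent is optimal.

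## 1 Introduction

Opinions about people leave two kinds of traces. They are expressed in text, and they form patterns in a network, as when two friends share an enemy. West et al. (2014) use both by choosing edge signs that minimize a sum of two costs, one for contradicting a sentiment classifier and one for creating implausible triangles. They show that exact minimization is NP-hard, and they work with a convex relaxation instead.

NP-hardness leaves the main algorithmic questions open. It does not say which social theories make the problem hard, or how close to the optimum an efficient method can come. In particular, it does not say whether any such method has a better guarantee than the *text-only* rule, which signs each edge without looking at its triangles.

We answer these questions with a dichotomy (Sec. 3.2). Nine of the sixteen possible sets of zero-cost triangle types admit a constant-factor approximation on all graphs (Sec. 3.3). For the other seven, which include the standard social theories, the text-only rule is an $O(\Delta)$-approximation, and improving on it by more than a constant factor is NP-hard (Appendix A). Nearly the same bound holds when $\Delta$ is a fixed power of $n$ (Appendix B). We also identify the triangle costs that permit exact inference for all edge costs (Appendix C).

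## 2 Background and related work

### 2.1 Signed-network optimization

*Balance theory* accepts a triangle with an even number of negative edges (Heider, 1946; Cartwright and Harary, 1956). *Weak balance* also accepts three negative edges (Davis, 1967). *Status theory* reads signed, directed edges as comparisons of rank (Leskovec et al., 2010).

The closest earlier result is the NP-hardness theorem of West et al. (2014), proved by attaching an apex vertex to a spin-glass instance. We know of no later approximation bound stated for their problem.

Related objectives have been studied more. The fewest sign changes that balance *all cycles* can be approximated within $O(\sqrt{\log n})$ (Agarwal et al., 2005), and a recent preprint shows NP-hardness for every constant factor (OpenAI, 2026b). The analogue for weak balance is correlation clustering, which has an $O(\log n)$-approximation (Demaine et al., 2006). Deleting the fewest edges to destroy all triangles with exactly one negative edge has a constant-factor approximation but no approximation scheme (Adriaens and Tatti, 2026). Our results show that TRIANGLE BALANCE is much harder than these problems.

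### 2.2 Constraint satisfaction

Schaefer (1978) classified Boolean satisfiability problems, Khanna et al. (2001) classified the approximability of their minimization versions, and Cohen et al. (2006) classified exact minimization of Boolean cost functions. Our hard cases correspond to their affine, Horn, and NP-complete classes. These classifications allow arbitrary constraint scopes, and they give no bounds in terms of degree.

For balance we use the gap theorem of Håstad (2001). Weak balance is a Horn constraint, for which no such theorem can hold unless $\mathrm P=\mathrm{NP}$: an almost satisfiable Horn formula can be almost satisfied in polynomial time (Zwick, 1998). We get around this with a layered instance in which the intended solution uses a geometrically shrinking part of each layer. Geometrically changing layers also appear in the Unique Games hardness result of Guruswami and Zhou (2012). Our construction starts from ordinary Label Cover.

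### 2.3 Realizing constraints by triangles

Gadgets that copy the color of one edge to another go back to the signal senders of Burr et al. (1976). Barsukov et al. (2025) use them to classify decision problems with forbidden edge-colored patterns. Chen and Freedman (2011) encode the nearest codeword problem in simplicial complexes. We combine gadgets of this kind with expander-based degree reduction (Papadimitriou and Yannakakis, 1991) and a graph blow-up.

## 3 Model

### 3.1 Problem formulation

**Notation.** An instance consists of a simple graph $G=(V,E)$ with $n$ vertices, a rational prediction $p_e\in[0,1]$ for each edge, and fixed signs for a set of *observed* edges. A *signing* is a vector $x\in\{0,1\}^E$ that agrees with the observed signs, where 1 means positive. Let $T$ be the set of all triangles of $G$, and let $|x_t|$ count the positive edges of $t\in T$. The *embeddedness* of $G$ is the largest number of triangles on one edge. It is at most the maximum degree.

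**Optimization problem.** TRIANGLE BALANCE asks for a signing that minimizes

$$F(x)=\sum_{e\in E}c(x_e,p_e)+\sum_{t\in T}d_{|x_t|},\qquad c(x_e,p_e)=\lambda_1(1-p_e)x_e+\lambda_0p_e(1-x_e).$$

This is the objective of West et al. (2014), with one cost for each of the four types of undirected triangle. We write OPT for its minimum.

The rational parameters $\lambda_0,\lambda_1>0$ and $d_0,\dots,d_3\ge0$ are fixed, and implicit constants depend only on them. Let $d_{\max}$ be the largest $d_j$ and $d_{\min}$ the smallest nonzero one.

**Zero sets.** Put $Z=\{j:d_j=0\}$, and call a triangle *bad* if $|x_t|\notin Z$. We call $Z$ *easy* if it is $\emptyset$, $\{0,3\}$, $\{0,\dots,j\}$, or $\{j,\dots,3\}$ for some $j$. The remaining seven sets are *hard*:

| $Z$ | Meaning | $Z$ after exchanging the two signs |
|---|---|---|
| $\{1,3\}$ | balance | $\{0,2\}$ |
| $\{0,1,3\}$ | weak balance | $\{0,2,3\}$ |
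| $\{1,2\}$ | status on a directed cycle | $\{1,2\}$ |
| $\{2\}$ | exactly one negative edge | $\{1\}$ |

A directed 3-cycle contradicts status theory exactly when its three signs agree. A tripartite graph can be oriented so that every triangle is a directed cycle. Hence lower bounds for $Z=\{1,2\}$ on tripartite graphs apply to the directed status model.

**The text-only signing.** Let $\bar x$ give each unobserved edge a sign that minimizes $c(\cdot,p_e)$.

### 3.2 Computational complexity

Our main result determines the approximation ratio for all parameters. We prove parts (a) and (b) in Sec. 3.3 and part (c) in Appendix A.

**Theorem 1.**

*(a) If $Z$ is easy, TRIANGLE BALANCE has a polynomial-time $O(1)$-approximation on all graphs.*

*(b) For every $Z$ and every $\Delta\ge1$, the text-only signing is an $O(\Delta)$-approximation on graphs of embeddedness at most $\Delta$.*

*(c) If $Z$ is hard, there is $\delta>0$ such that, for every sufficiently large fixed $\Delta$, approximation within $\delta\Delta$ is NP-hard. This holds on tripartite graphs of maximum degree at most $\Delta$ with all $p_e\in\{0,1\}$. With embeddedness in place of degree, it holds even when no edge is observed.*

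The text-only signing remains nearly optimal when the degree grows polynomially (Appendix B).

**Theorem 2.** *If $Z$ is hard, there is $\gamma>0$ such that, for every $\varepsilon\in(0,1)$, approximation within $\Delta^{1-\varepsilon}$ is NP-hard on tripartite graphs of maximum degree at most $\Delta=n^\gamma$. If moreover $Z\subseteq\{1,2\}$, one can take $\gamma=1$.*

Finally, exact inference is governed by the familiar submodularity condition (Appendix C). Call $d$ *concave* if $d_1-d_0\ge d_2-d_1\ge d_3-d_2$.

**Theorem 3.** *If $d$ is concave, TRIANGLE BALANCE is solvable in polynomial time. If $d$ is not concave and $\lambda_0,\lambda_1\ge\frac32d_{\max}$, it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even at embeddedness 3.*

### 3.3 Relaxation and rounding

*Proof of Theorem 1(b).* Since $c(1,p)/\lambda_1+c(0,p)/\lambda_0=1$, the more expensive sign of an edge costs at least $\kappa=\lambda_0\lambda_1/(\lambda_0+\lambda_1)$. An optimal signing therefore differs from $\bar x$ on at most $\mathrm{OPT}/\kappa$ edges. Resetting these edges to $\bar x$ does not raise the edge cost, and it affects at most $\Delta\,\mathrm{OPT}/\kappa$ triangles. Thus
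$$F(\bar x)\le(1+\Delta d_{\max}/\kappa)\,\mathrm{OPT}.\qquad\square$$

*Proof of Theorem 1(a).* If $d$ is identically zero, $\bar x$ is optimal. Otherwise, let $H(x)$ be $\|x-\bar x\|_1$ plus the number of bad triangles. The edge cost of $\bar x$ is at most OPT, so every signing satisfies
$$\min(\kappa,d_{\min})\,H(x)\le F(x)\le\mathrm{OPT}+\max(\lambda_0,\lambda_1,d_{\max})\,H(x).$$
It therefore suffices to approximate the minimum of $H$ within a factor 4.

If $Z=\emptyset$, then $\bar x$ minimizes $H$. If $Z=\{0,3\}$, the number of bad triangles is half the number of pairs of edges that share a triangle and differ in sign. Minimizing $H$ is then a minimum $s$–$t$ cut problem.

Up to exchanging signs, the remaining case is $Z=\{0,\dots,j\}$ with $j\le2$. By linear programming, minimize
$$\|x-\bar x\|_1+\sum_{t\in T}\ \max_{S\subseteq t,\ |S|=j+1}\max\Big\{0,\ \sum_{e\in S}x_e-j\Big\}$$
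over $x\in[0,1]^E$ with the observed signs fixed. On binary vectors this function equals $H$. Round $x_e$ to 1 if $x_e\ge3/4$, and to 0 otherwise. An edge that now differs from $\bar x$ contributed at least $1/4$ before rounding. A triangle that is now bad contributed at least $\frac34(j+1)-j\ge\frac14$. So rounding loses a factor of at most 4. $\square$

## 4 Discussion

For each standard social theory, no polynomial-time method has a worst-case ratio better than that of the text-only rule by more than a constant factor, unless $\mathrm P=\mathrm{NP}$. This includes every efficient rounding of the hinge-loss relaxation of West et al. (2014). The statement concerns objective values on worst-case inputs, so it is compatible with the predictive gains they measure on real networks.

Two questions remain open. We have not determined the largest possible $\gamma$ in Theorem 2 for balance and weak balance. We have also not classified exact solvability when $d$ is not concave and the edge costs are small. Some condition on the edge costs is needed in Theorem 3: if all increments $d_{j+1}-d_j$ are at least $\lambda_0$, it is optimal to make every unobserved edge that lies in a triangle negative.

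## A Proof of Theorem 1(c)

Exchanging the two signs replaces $p_e$ by $1-p_e$, replaces $d_j$ by $d_{3-j}$, and swaps $\lambda_0$ with $\lambda_1$. In Appendices A and B we may therefore assume that $Z$ is $\{0,2\}$, $\{0,2,3\}$, $\{1\}$, or $\{1,2\}$.

### A.1 From constraints to graphs

A *system* is a list of constraints on Boolean variables, with positive rational weights. There are two kinds of constraint:

- a *pin*, $a=0$ or $a=1$;
- a constraint $R(a_1,a_2,a_3)$, which says that the integer $a_1+a_2+a_3$ lies in $Z$. A variable may be repeated.

For an assignment $z$, let $\operatorname{viol}(z)$ be the weight of the violated constraints. Let $\operatorname{act}(z)$ be the weight of the constraints that contain a variable of value 1.

**Lemma 1.** *There is an integer constant $K$ with the following property. Given a system of $m$ unit-weight constraints and an integer $M\ge1$, one can build an instance of TRIANGLE BALANCE, in time polynomial in $m$ and $M$, such that*
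$$\mathrm{OPT}\ge d_{\min}M^3\min_z\operatorname{viol}(z)$$
*and, for every $z$,*
$$\mathrm{OPT}=O\big(M^3\operatorname{viol}(z)+M^2\operatorname{act}(z)\big).$$
*The graph is tripartite, has at most $KMm$ vertices, and has maximum degree at most $KM$. All $p_e$ lie in $\{0,1\}$.*

*Proof.* We first build a bounded-degree graph $G_0$ and then blow it up.

**Ports.** For each $R$-constraint take a triangle whose edges stand for its three variable occurrences. For each pin take one edge, observed with the pinned value. These pieces are vertex-disjoint, and we call their edges *ports*. Color their vertices properly with $\mathbb Z_3$.

**Strips.** A *strip* from a port $e$ to another port $e'$ is built as follows. Order the ends of each port so that the color increases by 1. Write $e=v_0v_1$ and $e'=v_\ell v_{\ell+1}$, where $\ell\in\{8,10,12\}$ is congruent modulo 3 to the color of the first end of $e'$ minus that of $v_0$. Add new vertices $v_2,\dots,v_{\ell-1}$, the *rungs* $v_iv_{i+1}$, and the *sides* $v_iv_{i+2}$. The coloring extends cyclically along the strip.

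The only new triangles are the $\ell$ triangles $v_iv_{i+1}v_{i+2}$, even if $e$ and $e'$ share a vertex. Indeed, every new edge has a new endpoint. The only new vertices with old neighbors are $v_2,v_3$ and $v_{\ell-2},v_{\ell-1}$, and no edge joins these two pairs.

All sides are observed. For $Z=\{1,2\}$ their signs alternate $1,0,1,0,\dots$, and otherwise they are all 0. Group the triangles of the strip into consecutive pairs. If a pair has rung signs $a_1,a_2,a_3$, then neither of its triangles is bad exactly when

- $a_1=a_2=a_3$, for $Z=\{0,2\}$ or $Z=\{0,2,3\}$;
- $a_1=1-a_2=a_3$, for $Z=\{1\}$;
- $a_1\le1-a_2\le a_3$, for $Z=\{1,2\}$.

Hence a strip without bad triangles has $x_e\le x_{e'}$. Conversely, for each $s\in\{0,1\}$ there is a signing of the rungs, constant or alternating, with $x_e=x_{e'}=s$ and no bad triangle. Call it *pattern $s$*.

**The graph $G_0$.** For every $r$ one can construct in polynomial time a multigraph on $r$ vertices, of degree bounded by an absolute constant, in which every set $S$ of at most $r/2$ vertices has at least $|S|$ outgoing edges (see Dinur, 2007, and repeat edges if necessary). Place such an expander on the ports of each variable. Replace each expander edge between distinct ports by two strips, one in each direction. The resulting graph $G_0$ is tripartite, has $O(m)$ vertices, and has bounded degree.

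On observed edges, let $p_e$ be the observed sign. On unobserved ports, let $p_e=0$. On inner rungs, let $p_e$ be the sign in pattern 0.

Given a signing of $G_0$, let $z$ assign to each variable the majority sign of its ports, breaking ties arbitrarily. The number of ports that disagree with $z$ is at most the number of expander edges whose ends disagree. Each such expander edge has a bad triangle in one of its two strips. A constraint violated by $z$ either has a port that disagrees with $z$ or is itself a bad triangle. So the signing has at least $\operatorname{viol}(z)$ bad triangles.

Conversely, given $z$, sign the unobserved ports according to $z$, and sign the inner rungs belonging to a variable $a$ by pattern $z_a$. Bad triangles arise only from violated $R$-constraints and in strips attached to violated pins, so there are $O(\operatorname{viol}(z))$ of them. Edge costs arise only on ports and rungs of variables of value 1, so they total $O(\operatorname{act}(z))$.

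**Blow-up.** Replace each vertex of $G_0$ by $M$ nonadjacent copies. Replace each edge by a complete bipartite graph whose edges inherit its prediction and its observed sign, if any. Copying a signing of $G_0$ multiplies the edge cost by $M^2$ and the triangle cost by $M^3$. This gives the upper bound.

For the lower bound, take any signing of the blow-up and choose one copy of each vertex independently and uniformly. The result is a signing of $G_0$, so it has at least $\min_z\operatorname{viol}(z)$ bad triangles. Each triangle of the blow-up is chosen with probability $M^{-3}$. Taking expectations gives the bound. $\square$

### A.2 The gap

**Lemma 2.** *There is a constant $C$ such that, for every fixed integer $M\ge2$, a 3CNF formula can be mapped in polynomial time to a unit-weight system and a number $N>0$ with these properties.*

- *If the formula is satisfiable, some $z$ has $\operatorname{viol}(z)\le CN/M$ and $\operatorname{act}(z)\le CN$.*
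- *Otherwise, every $z$ has $\operatorname{viol}(z)\ge N$.*

It is essential that $C$ does not depend on $M$.

*Proof for $Z\ne\{0,2,3\}$.* Håstad (2001) shows that, for each fixed $\varepsilon>0$, 3SAT reduces to the following problem. Given $m$ equations of the form $a_1\oplus a_2\oplus a_3=s$, decide whether some assignment violates at most $\varepsilon m$ of them or every assignment violates at least $(\frac12-\varepsilon)m$. Take $\varepsilon=\min(1/M,1/6)$ and $N=m/3$.

Replace each equation by a system of constant size, with private auxiliary variables, that can be satisfied exactly when the equation holds. For $Z=\{0,2\}$ and $s=0$, use $R(a_1,a_2,a_3)$. For $s=1$, use the pin $b=1$ together with $R(a_1,b,b')$ and $R(b',a_2,a_3)$. For $Z=\{1\}$ and $Z=\{1,2\}$, the relation $R$ is one-in-three or not-all-equal. With constants, each of these defines every Boolean relation by conjunction and existential quantification (Schaefer, 1978).

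The system has $O(m)$ constraints, which bounds $\operatorname{act}$. In the satisfiable case, some assignment violates $O(\varepsilon m)$ of them. Otherwise, every assignment violates at least $m/3$. $\square$

### A.3 Stacking filters

A *filter* is a system that is satisfied by the all-zero assignment and has a distinguished *output* variable $o$ and a nonempty set of other variables, its *inputs*. Let $\mu(z)$ be the fraction of inputs of value 1. The filter is

- *$\alpha$-complete* if some $z$ has $z_o=1$, $\operatorname{viol}(z)=0$, and $\mu(z)\le\alpha$;
- *$\beta$-sound* if every $z$ has $\mu(z)+\operatorname{viol}(z)\ge\beta z_o$.

The *stack* of filters $\mathcal F_1,\dots,\mathcal F_k$ is the following system. Start with a set $I_0=\{o\}$ of one variable. For $j=1,\dots,k$, make each variable of $I_{j-1}$ the output of a fresh copy of $\mathcal F_j$. Divide the weights in these copies by $|I_{j-1}|$, and let $I_j$ be the set of all their inputs. Finally, pin $o$ to 1 with weight 1, and pin each variable of $I_k$ to 0 with weight $1/|I_k|$. This is a weighted form of the self-composition commonly used to amplify gaps (e.g., Arora et al., 1997).

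**Lemma 3.** *Let $\mathcal F_j$ have total weight $W_j$, and let $\alpha,\beta_1,\dots,\beta_k\in(0,1]$.*

*(i) If every $\mathcal F_j$ is $\alpha$-complete, some assignment to the stack has $\operatorname{viol}\le\alpha^k$ and $\operatorname{act}\le2+\sum_j\alpha^{j-1}W_j$.*

*(ii) If every $\mathcal F_j$ is $\beta_j$-sound, every assignment to the stack has $\operatorname{viol}\ge\prod_j\beta_j$.*

*Proof.* Let $\mu_j$ be the fraction of ones in $I_j$.

(i) Set $o=1$ and proceed level by level. In a copy with output 1, use the assignment given by completeness. In a copy with output 0, use the all-zero assignment. Then $\mu_j\le\alpha^j$, and only pins on $I_k$ are violated. Level $j$ contributes at most $\mu_{j-1}W_j$ to $\operatorname{act}$, and the added pins contribute at most 2.

(ii) Let $\nu_j$ be the violated weight at level $j$. Averaging over the copies gives $\mu_j+\nu_j\ge\beta_j\mu_{j-1}$. Put $s_j=(1-\mu_0)+\nu_1+\dots+\nu_j+\mu_j$. Then $s_0=1$, and since $s_{j-1}\ge\mu_{j-1}$,
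$$s_j\ge(s_{j-1}-\mu_{j-1})+\beta_j\mu_{j-1}\ge\beta_js_{j-1}.$$
The total violated weight is $s_k$. $\square$

### A.4 Weak balance

Here $Z=\{0,2,3\}$. The constraint $R(a,b,b)$ says $a\to b$. The implication $a\to b_1\vee b_2$ is expressed, with two private variables, by
$$R(a,b_1',b_2'),\qquad b_1'\to b_1,\qquad b_2'\to b_2.$$
When the implication holds, these constraints are satisfied by $b_i'=a\wedge b_i$.

Now let $f$ be a monotone formula. Give each binary gate a variable that implies the conjunction or disjunction of its children, and represent an empty disjunction by a variable pinned to 0. This expresses $a\to f$ with a number of constraints linear in the size of $f$. The constraints can be satisfied exactly when $a\to f$ holds, and the all-zero assignment satisfies them.

We use the standard hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a biregular bipartite graph with sides $A$ and $B$, label sets $\Sigma'$ for $A$ and $\Sigma$ for $B$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$ with $u\in A$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $v$ to that of $u$. For each fixed $\zeta\in(0,1/2]$, 3SAT reduces in polynomial time to instances with $|\Sigma|\le\zeta^{-O(1)}$. Satisfiable formulas yield instances in which all edges can be satisfied. Unsatisfiable formulas yield instances in which at most a $\zeta$ fraction can.

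Writing Label Cover as a monotone formula is a known idea (Alekhnovich et al., 2001). We add a Hadamard encoding, which forces almost all inputs to be 1 in the unsatisfiable case.

**Lemma 4.** *There is a constant $\tau$ such that, for every fixed rational $\eta\in(0,1/4]$, a 3CNF formula can be mapped in polynomial time to a filter of total weight at most $\eta^{-\tau}$. The filter is $\frac12$-complete if the formula is satisfiable and $(1-\eta)$-sound otherwise. Its weights have a polynomially bounded common denominator.*

*Proof.* Take $\zeta=\eta^4/64$. Identify $\Sigma$ with a set of nonzero vectors in $\mathbb F_2^h$, where $2^h\le2|\Sigma|$. The inputs are variables $a_{v,r}$ for $v\in B$ and $r\in\mathbb F_2^h$. For $\sigma\in\Sigma$, define the formula
$$Y_{v,\sigma}=\bigwedge_{r:\ \langle\sigma,r\rangle=1}a_{v,r}.$$
For each $u\in A$ and each ordered pair of edges $uv,uv'$, possibly equal, impose the *test*
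$$o\ \to\bigvee_{\sigma,\sigma':\ \pi_{uv}(\sigma)=\pi_{uv'}(\sigma')}\big(Y_{v,\sigma}\wedge Y_{v',\sigma'}\big).$$
Each test takes $O(|\Sigma|^3)$ constraints. If there are $P$ tests, give every constraint weight $8/(\eta^2P)$. The total weight is $O(|\Sigma|^3/\eta^2)\le\eta^{-\tau}$ for a suitable absolute constant $\tau$.

**Completeness.** Given a labeling that satisfies all edges, with labels $\sigma_v$ on $B$, set $o=1$ and $a_{v,r}=\langle\sigma_v,r\rangle$. All tests hold, and exactly half of the inputs are 1.

**Soundness.** Let the formula be unsatisfiable. It suffices to rule out an assignment with $z_o=1$, $\mu(z)<1-\eta$, and $\operatorname{viol}(z)<1$.

Given such an assignment, let $f_v$ be the indicator function of $\{r:a_{v,r}=0\}$, and let $\rho_v$ be its mean. Call $v$ *useful* if $\rho_v\ge\eta/2$. The average of $\rho_v$ exceeds $\eta$, so at least an $\eta/2$ fraction of $B$ is useful.

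Let $L_v=\{\sigma:Y_{v,\sigma}\text{ is true}\}$. For $\sigma\in L_v$, the function $f_v$ vanishes wherever $\langle\sigma,r\rangle=1$. Its Fourier coefficient at $\sigma$ is therefore
$$\mathbb E_r\big[f_v(r)(-1)^{\langle\sigma,r\rangle}\big]=\rho_v.$$
Parseval's identity gives $|L_v|\rho_v^2\le\rho_v$. Hence $|L_v|\le2/\eta$ for useful $v$.

By biregularity and the Cauchy–Schwarz inequality, both $v$ and $v'$ are useful in at least an $\eta^2/4$ fraction of the tests. Since $\operatorname{viol}(z)<1$, less than an $\eta^2/8$ fraction of the tests fail. So at least an $\eta^2/8$ fraction hold and have both $v$ and $v'$ useful.

Label each $v\in B$ by a uniform element of $L_v$. Independently, for each $u\in A$, choose a uniform edge $uv'$ and a fresh uniform $\sigma'\in L_{v'}$, and label $u$ by $\pi_{uv'}(\sigma')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $(\eta^2/8)(\eta/2)^2=\eta^4/32>\zeta$, a contradiction. $\square$

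*Proof of Lemma 2 for $Z=\{0,2,3\}$.* Let $k=\lceil\log_2M\rceil$, and stack the filters of Lemma 4 with $\eta_j=1/(4j^2)$ for $j=1,\dots,k$.

If the formula is satisfiable, Lemma 3 gives an assignment with $\operatorname{viol}\le1/M$ and
$$\operatorname{act}\le2+\sum_{j=1}^\infty2^{1-j}(4j^2)^\tau.$$
This series converges, and its value does not depend on $M$. If the formula is unsatisfiable, every assignment has
$$\operatorname{viol}\ge\prod_j(1-\eta_j)\ge1-\pi^2/24>1/2.$$

Since $k$ is fixed, the stack has polynomial size, and its weights have a polynomially bounded common denominator $Q$. Replace each constraint of weight $w$ by $Qw$ unit-weight copies, and put $N=Q/2$. $\square$

### A.5 Completing the proof

Apply Lemmas 2 and 1 with $M=\lfloor\Delta/K\rfloor$. The maximum degree is at most $\Delta$. Satisfiable formulas give $\mathrm{OPT}=O(M^2N)$, and unsatisfiable formulas give $\mathrm{OPT}\ge d_{\min}M^3N$. The ratio is $\Omega(\Delta)$, with a constant independent of $\Delta$.

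It remains to remove the observed edges. For each of the four sets $Z$ and each sign $s$, inspection gives a $j\in\{0,1,2\}$ with $j+s\in Z$ and $j+1-s\notin Z$. Let $e$ be observed with sign $s$, so that $p_e=s$. Make $e$ unobserved, and attach to it
$$\big\lceil\Delta d_{\max}/\min(\lambda_0,\lambda_1,d_{\min})\big\rceil$$
triangles, each with its own new vertex. In each of them, give the two new edges predictions in $\{0,1\}$ that sum to $j$.

If $x_e=s$, the new edges can be signed so that they and the new triangles cost nothing. If $x_e\ne s$, each new triangle together with its two new edges costs at least $\min(\lambda_0,\lambda_1,d_{\min})$. Resetting $e$ to $s$, and the new edges to their predictions, then saves at least $\Delta d_{\max}$. It adds at most $\Delta d_{\max}$ on the old triangles. Doing this for every formerly observed edge shows that OPT is unchanged.

The new graph is tripartite and has embeddedness $O(\Delta)$. Rescaling $\Delta$ by a constant finishes the proof. $\square$

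## B Proof of Theorem 2

### B.1 The cases $Z=\{1\}$ and $Z=\{1,2\}$

Deciding whether a unit-weight system of $m$ constraints is satisfiable is NP-hard (Schaefer, 1978). Apply Lemma 1 with $M=m^k$, so that $n\le Km^{k+1}$. Satisfiable systems give $\mathrm{OPT}=O(M^2m)$, and the others give $\mathrm{OPT}\ge d_{\min}M^3$. For fixed $k>2/\varepsilon$ and large $m$, the ratio $\Omega(m^{k-1})$ exceeds $n^{1-\varepsilon}$.

### B.2 An initial polynomial gap

From now on, $Z$ is $\{0,2\}$ or $\{0,2,3\}$. The next lemma is only a starting point, for which any polynomial gap would do. We do not claim it as a contribution.

**Lemma 5.** *An NP-hard problem reduces in polynomial time to the following promise problem. We are given a unit-weight system satisfied by the all-zero assignment, a variable $o$, marked variables $y_1,\dots,y_N$, and integers $w\ge1$ and $g\ge2$ with $gw\le N$. The system has $g^{O(1)}$ variables and constraints.*

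- *In a yes-instance, some satisfying assignment with $o=1$ has at most $w$ marked ones.*
- *In a no-instance, every satisfying assignment with $o=1$ has at least $gw$ marked ones.*

*Proof for $Z=\{0,2\}$.* We use the following hardness result for the nearest codeword problem. Given $A\in\mathbb F_2^{N\times r}$, $t\in\mathbb F_2^N$, and an integer $w$, it is NP-hard to decide whether the least Hamming weight of $A\xi+t$ is at most $w$ or more than $N^{1/200}w$ (OpenAI, 2026a). Song (2026) proves the same with any fixed exponent below 1; see also Gao (2026). This is the only place where we rely on these recent preprints.

We may assume that $r\le N$, that $1\le w\le N^{199/200}$, and that $N$ is large. Write $y=A\xi+o\,t$ with $O(N^2)$ constraints, using variables for partial sums, and put $g=\lfloor N^{1/200}\rfloor$. $\square$

*Proof for $Z=\{0,2,3\}$.* Like the reductions just cited, we use tables indexed by evaluation points and field values.

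We reduce from Exact Cover (Karp, 1972), which asks whether some of the given sets $A_1,\dots,A_m\subseteq U$ partition $U$. After padding with empty sets, assume $U\subseteq\{0,\dots,m-1\}$ and $m\ge2$. Choose a prime $q$ between $20m^6$ and $40m^6$. In $\mathbb F_q[X]$, put
$$P_i=\sum_{j\in A_i}X^j,\qquad P^*=\sum_{j\in U}X^j.$$
Since $q>m$, an exact cover exists if and only if $P^*$ is a subset sum of $P_1,\dots,P_m$.

Besides $o$, the variables are the membership indicators of sets $S_i(u)\subseteq\mathbb F_q$ for $1\le i\le m$ and $S_i(u,v)\subseteq\mathbb F_q^2$ for $0\le i\le m$, where $u,v\in\mathbb F_q$. The $N=mq^2$ indicators of the sets $S_i(u)$ are marked. For all $u,v$ and all $i\ge1$, we require:

1. $S_0(u,v)\subseteq\{(0,0)\}$ and $S_i(u,v)\subseteq S_{i-1}(u,v)+\{(0,0),(P_i(u),P_i(v))\}$.
2. The two coordinate projections of $S_i(u,v)$ are $S_i(u)$ and $S_i(v)$.
3. If $o=1$, then $P^*(u)\in S_m(u)$.

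These conditions consist of zero pins and of implications from a variable to a disjunction of variables. We express them as in Appendix A.4. Put $w=mq$ and $g=m$.

Given an exact cover, let every set with index $i$ be the singleton obtained by evaluating the sum of the chosen polynomials among $P_1,\dots,P_i$. This satisfies all conditions with $o=1$ and has $w$ marked ones.

Conversely, suppose a satisfying assignment has $o=1$ and fewer than $m^2q$ marked ones. Put $L=2m^2$. The set $D_0$ of points $u$ with $|S_i(u)|\le L$ for all $i$ has size at least $q/2$. We construct sets $D_0\supseteq\dots\supseteq D_m$ with $|D_i|\ge q/2-8im^5$, and families $\mathcal L_i$ of at most $L$ subset sums of $P_1,\dots,P_i$, such that
$$S_i(u,v)\subseteq\{(P(u),P(v)):P\in\mathcal L_i\}\quad\text{for all }u,v\in D_i.\tag{1}$$

Start with $\mathcal L_0=\{0\}$. At step $i$, let $\mathcal C=\mathcal L_{i-1}\cup(\mathcal L_{i-1}+P_i)$. Obtain $D_i$ from $D_{i-1}$ by deleting every point at which two distinct members of $\mathcal C$ agree. This deletes at most $\binom{2L}2m\le8m^5$ points. Fix $u_0\in D_i$ and let
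$$\mathcal L_i=\{P\in\mathcal C:P(u_0)\in S_i(u_0)\}.$$
Evaluation at $u_0$ is injective on $\mathcal C$, so $|\mathcal L_i|\le L$.

To check (1), let $u,v\in D_i$. By condition 1 and induction, any element of $S_i(u,v)$ equals $(P(u),P(v))$ for some $P\in\mathcal C$. By condition 2, $P(u)$ is also the first coordinate of an element of $S_i(u,u_0)$. That element likewise equals $(P'(u),P'(u_0))$ for some $P'\in\mathcal C$. Injectivity at $u$ gives $P'=P$. Condition 2 now gives $P(u_0)\in S_i(u_0)$, so $P\in\mathcal L_i$.

By conditions 2 and 3 and by (1), at every point of $D_m$ the polynomial $P^*$ agrees with some member of $\mathcal L_m$. Since $|D_m|\ge2m^6>Lm$, one member agrees with $P^*$ at more than $m$ points, and hence equals $P^*$. So an exact cover exists. $\square$

### B.3 Amplification

We turn the system of Lemma 5 into a filter by the isolation method of Valiant and Vazirani (1986).

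**The filter.** Choose $h$ with $2N\le2^h<4N$, and identify $1,\dots,N$ with distinct elements of the field $\mathbb F_{2^h}$. Consider all triples $(j,a,a')$ with $gw\le2^j\le2^h$ and $a,a'\in\mathbb F_{2^h}$. For each triple, let $J=\{i_1,\dots,i_r\}$ be the set of indices $i$ for which the first $j$ bits of $ai+a'$ vanish. For fixed $j$ and uniform $a,a'$, the events $i\in J$ are pairwise independent and have probability $2^{-j}$.

For each triple, add new variables $b_0,\dots,b_r$, the pin $b_0=0$, and the constraints $R(b_{l-1},y_{i_l},b_l)$ for $1\le l\le r$, all of unit weight. Declare $b_r$ an input. With output $o$, this is a filter with at most $g^\tau$ variables and constraints, for an absolute integer constant $\tau$.

**Completeness.** In a yes-instance, let the $b_l$ be partial sums modulo 2. This satisfies the new constraints because $\{0,2\}\subseteq Z$. An input is 1 only if $J$ contains a marked one, which has probability at most $w2^{-j}\le1/g$. The filter is thus $(1/g)$-complete.

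**Soundness.** In a no-instance, consider an assignment with $o=1$. If it violates a constraint, then $\operatorname{viol}\ge1$. Otherwise, its number $\omega$ of marked ones lies in $[gw,N]$. One of the at most $h$ allowed values of $j$ then has $\rho=\omega2^{-j}\in(1/4,1/2]$. For this $j$, pairwise independence shows that $J$ contains exactly one marked one with probability at least $\rho-\rho^2>1/6$. In that event $b_r=1$, because $1\notin Z$. The filter is thus $1/(6h)$-sound.

**The final instance.** Fix an integer $k>2\tau/\varepsilon$ and stack $k$ copies of the filter. Pass to unit weights by multiplying all weights by $Q=|I_k|\le g^{\tau k}$ and repeating constraints. The resulting system has at most $(k+2)g^{\tau(k+1)}$ constraints. Apply Lemma 1 with $M=g^k$, and put $\Delta=KM$.

By Lemma 3, yes-instances give $\mathrm{OPT}=O(QM^2g^\tau)$, and no-instances give $\mathrm{OPT}\ge d_{\min}QM^3(6h)^{-k}$. Since $h=O(\log g)$, the ratio
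$$\Omega\big(g^{k-\tau}(6h)^{-k}\big)$$
exceeds $\Delta^{1-\varepsilon}$ for large $g$. Instances with bounded $g$ have bounded size and can be decided directly.

For large $g$, the graph has at most $K(k+2)M^{2\tau+1}\le\Delta^{2\tau+2}$ vertices. Add isolated vertices until $n=\Delta^{2\tau+2}$. This proves Theorem 2 with $\gamma=1/(2\tau+2)$, which does not depend on $\varepsilon$. $\square$

## C Proof of Theorem 3

A concave function of the cardinality of a set is submodular, and the edge costs are modular. So for concave $d$, the objective is a submodular function of the set of positive unobserved edges. It can be minimized in polynomial time (Grötschel et al., 1981).

Otherwise, choose $s\in\{0,1\}$ with $\theta=d_s-2d_{s+1}+d_{s+2}>0$. Max-Cut on graphs of maximum degree 3 has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Alimonti and Kann, 2000). Subdividing each edge twice raises the maximum cut by exactly 2 per original edge. Since a maximum cut contains at least half of the edges, the same hardness holds for triangle-free graphs $G'$ of maximum degree 3 without isolated vertices.

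Following West et al. (2014), join a new vertex $v^*$ to every vertex of $G'$. The embeddedness is at most 3. Observe all edges of $G'$ with sign $s$ and prediction $s$, and write $x_u$ for the sign of $v^*u$. The triangle $v^*uv$ costs
$$d_{s+x_u+x_v}=d_s+\frac{d_{s+2}-d_s}2(x_u+x_v)-\frac\theta2|x_u-x_v|.$$

As $p$ ranges over $[0,1]$, the difference $c(1,p)-c(0,p)$ ranges over $[-\lambda_0,\lambda_1]$. By hypothesis, we can choose $p_{v^*u}$ so that this difference equals $-\deg_{G'}(u)(d_{s+2}-d_s)/2$. The linear terms then cancel, leaving
$$F(x)=F_0-\tfrac\theta2\operatorname{cut}(x),\qquad F_0=O(|E(G')|).$$
A $(1+\varepsilon)$-approximation for $F$ thus yields a cut within $O(\varepsilon|E(G')|)$ of the maximum. An approximation scheme for $F$ would therefore give one for Max-Cut. $\square$
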